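# UCT Needs $B^{D/2+O(1)}$ Episodes on Wide P-games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kocsis and Szepesvári observed experimentally that on random P-game trees with branching factor $B$ and depth $D$, UCT finds the correct move after about $B^{D/2}$ episodes, the best-case cost of alpha-beta search. We prove this law for wide trees. Fix an even depth $D\ge6$ and an exploration constant that is at least a universal multiple of $\sqrt D$. Let the move values be continuous and uniform, and let $B\to\infty$. With probability tending to one, UCT recommends an optimal move from $B^{D/2+2+o(1)}$ episodes on, up to any fixed power of $B$. Between $B^{2+o(1)}$ and $B^{(D+1)/2-o(1)}$ episodes it recommends a losing move, although a winning move exists with probability bounded away from zero.

## 1 Introduction

Suppose that a move has to be chosen in a game tree with branching factor $B$ and even depth $D$, and that simulated games are the only source of information. Exhaustive search reads $B^D$ leaves. Certifying the winner takes at least $B^{D/2}$ leaves, and alpha-beta attains this order when the moves are perfectly ordered [7].

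The UCT algorithm of Kocsis and Szepesvári [8] runs the bandit rule UCB1 [2] at every node. It has no cut-offs, it tries every move at every node it visits often, and it backs up averages rather than minimax values. Nevertheless, on the random trees called P-games, the experiments in [8] showed it converging after about $B^{D/2}$ episodes.

Existing theory does not explain this. The guarantees stated in [8] are asymptotic in the number of episodes, and on unfavourable trees UCT needs a tower of exponentials in $D$ [3, 10]. We know of no earlier proof that UCT even beats exhaustive search on P-games.

We show that the observed law is correct for wide trees: the exponent of $B$ lies between $D/2+1/2$ and $D/2+2$ (Theorem 10). The algorithm is ordinary UCT, with bias $c\sqrt{\ln t/s}$ and episodes played to the end. The depth is fixed, even and at least 6, the constant $c$ is at least a universal multiple of $\sqrt D$, and $B\to\infty$. The move values are real, so draws do not occur.

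Two mechanisms take the place of pruning. First, a player with many winning moves develops essentially one of them. The average of such a move dips early and then recovers, and the first move to recover shuts out the rest. Second, the first player tries his moves in the order of these early dips. We show that this order is good enough to give him the savings of a random move order in alpha-beta.

Section 2 defines the model, and Section 3 contains the analysis.

## 2 UCT on P-games

### 2.1 P-game trees

The game tree is complete, $B$-ary and of even depth $D$. MAX moves at even heights, including the root, and MIN at odd heights. As in [8], the moves carry independent hidden values, uniform on $[0,127]$ for MAX and on $[-127,0]$ for MIN. MAX wins if the values along the play have a positive sum.

Write the absolute value of a move as $127(1-r)$ and call $r$ its *shortfall*. The *lead* $y(v)$ of a node is the total shortfall of MAX minus that of MIN on the path to $v$. Thus MIN wins at a leaf when $y>0$. The law of a subtree depends only on its height and lead, and we allow any real lead. The *winner* and *loser* of a node refer to optimal play.

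The *flat value* of a node for a player is his probability of winning under uniformly random play, given only the height $h$ and the lead $y$. For MIN it is

$$G_h(y)=\mathbb P\Big(y+\sum_{j=1}^h(-1)^jr_j>0\Big),$$

with $r_j$ independent and uniform on $[0,1]$. For $h\ge1$ this function is 1-Lipschitz, and its slope is bounded below on compact subsets of $(-\lfloor h/2\rfloor,\lceil h/2\rceil)$. For even $h\ge2$ we have $G_h(0)=1/2$.

When a node is understood, $r_i$ is the shortfall of its $i$-th move and $p_i$ is the flat value of the $i$-th child for the mover. We write $p$ for the value that $p_i$ would have if $r_i$ were zero. Then $p-r_i\le p_i\le p$.

### 2.2 The algorithm

An episode descends from the root to a leaf, and its result is recorded at every node of the path. Time at a node is the number of visits it has received. Its first $B$ visits, the *first pass*, go to its children from left to right. At time $t\ge B$ it selects the child with the largest *index*

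$$Y_i(s_i)+c\sqrt{\ln t/s_i},$$

breaking ties to the left. Here $s_i$ is the visit count of child $i$, and $Y_i(s)$ is the fraction of its first $s$ visits won by the mover. By symmetry of the tree, the left-to-right order is equivalent to a random one. UCT recommends the root move with the best average. Our results also hold for the most visited move.

Fix $K\ge D$. We study only the first $B^K$ episodes, so we may replace $\ln t$ by $\ln\min\{t,B^K\}$. Put

$$\Lambda=c^2\ln B,\qquad \beta(s)=\sqrt{\Lambda/s},\qquad \kappa=\sqrt K,\qquad \eta=B^{-1/2},\qquad n_0=\lfloor\Lambda B^{3/2}/3\rfloor .$$

The bias always lies between $\beta(s)$ and $\kappa\beta(s)$.

The results of the successive visits to $v$ depend only on the subtree of $v$. Let $W_v(n)$ be the number of wins **for MIN** among the first $n$ visits, and put

$$\bar X_v(n)=W_v(n)/n,\qquad Z_v^+(n)=\bar X_v(n)-\beta(n),\qquad Z_v^-(n)=\bar X_v(n)-\kappa\beta(n).$$

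The index of a child of a MAX node lies between $1-Z^+$ and $1-Z^-$. Hence a child $u'$ is *blocked* at count $s$ for as long as some sibling has $Z^+<Z^-_{u'}(s)$.

### 2.3 Typical trees

Throughout, $B$ is large and implicit constants may depend on $D$, $c$ and $K$. We write $a\lesssim b$ or $a=\tilde O(b)$ for $a\le b\Lambda^{O(1)}$.

Call an event *typical* if it fails with probability at most $B^{O(D)}e^{-\Omega(\Lambda)}$, where these two constants are absolute. We assume $c\ge C_0\sqrt D$, with an absolute $C_0$ that makes these probabilities smaller than $B^{-2}$. Statements 1–9 below hold typically, uniformly in the lead, and hence simultaneously at all nodes.

Chernoff's bound gives the following.

**(T1)** At each node, every interval $J\subset[0,1]$ contains between $B|J|/2-\Lambda$ and $2B|J|+\Lambda$ shortfalls.

So every interval of length $3\Lambda/B$ contains a shortfall. With $\omega=3D\Lambda/B$, it follows that MIN wins if $y>\omega$ and MAX wins if $y<-\omega$. Dyadic summation gives, for real $z$, $\Lambda/B\le x\le1$ and fixed $j\ge2$,

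$$\sum_i\frac1{\max\{|r_i-z|,x\}}=O(B\Lambda),\qquad \sum_i\frac1{\max\{|r_i-z|,x\}^{j}}=O(Bx^{1-j}).\tag{1}$$

Fix $\epsilon=\epsilon(D)>0$ small enough for two properties to hold.

- At heights $h\ge2$ with $|y|\le1/2$, flat values lie in $[\epsilon,1-\epsilon]$. In particular, at heights $h\ge2$ the winner's flat value is always at least $\epsilon$.
- If the mover's flat value exceeds $1-\epsilon$, every move with shortfall at most $1/2$ is *perfect*: he wins at all leaves below it.

Call a node *regular* if $h\ge3$ and $\epsilon\le p\le1-\epsilon$.

The results of a first pass are independent, so Hoeffding's inequality gives:

**(T2)** At each internal node, $|\bar X_v(s)-G_h(y)|\le\beta(s)/4$ for $s\le B$.

Now take a node of height at least 2. Let $F$ be the flat value, for its mover, of a child with uniform shortfall, and let $f=\mathbb EF$. After the first pass the mover returns once, in order, to each child at which he won. Each of these visits enters a fresh grandchild. Given the first pass, they are therefore independent wins with probability $f+\operatorname{Var}(F)/f$. Extend this *second pass* indefinitely by independent copies, and call the resulting sequence of results *ideal*.

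For a child of a regular node we have $f\ge\epsilon$. By (T2), its true and ideal sequences agree up to count $B^+=\lfloor(1+\epsilon/2)B\rfloor$. If also $p_i\ge\epsilon/2$, then $\operatorname{Var}(F)=\Omega(1)$ by compactness, so second-pass visits have mean $p_i-\Omega(1)$ for the mover at the parent. Apply the Azuma–Hoeffding inequality to the ideal sequences. For some constant $0<\gamma<\epsilon/4$, the following then hold at regular nodes.

**(T3)** If $p_i\ge\epsilon/2$, then $Y_i(B^+)\le p_i-2\gamma$.

**(T4)** While all counts are at most $B^+$, the mover's wins in any $j$ consecutive visits exceed the sum of the $p_i$ over those visits by at most $\sqrt{\Lambda j}$.

## 3 Theoretical analysis

We first study the bandit at a single node. Next we compare the early averages of nodes with different leads. An induction on the height then bounds the number of episodes that end with the wrong result, and the main theorem follows.

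### 3.1 The level of a bandit

The *level* $\lambda(n)$ of a node is the smallest index selected during its first $n$ visits. It is infinite for $n\le B$. This device is the prevailing charge from the theory of Gittins indices [14]. At the time the level is attained, all indices are at most $\lambda(n)$.

**Lemma 1** *Consider a node of height $h\ge2$ at time $n$.*

*(a) If $\lambda(n)\ge x$ and $x\le1$, the mover has at least $xs_i-O(\sqrt{\Lambda s_i})$ wins at child $i$. Hence he has at least $xn-O(\sqrt{\Lambda Bn})$ wins in all.*

*(b) All children but at most one satisfy $Y_i(s_i)\le\lambda(n)+O(\beta(B))$.*

*(c) If $\eta\le x\le1$ and $n\le xB^2/3$, then $\lambda(n)\ge p-x$.*

*(d) If $\lambda(n)\ge p_i+g$ with $4\kappa\beta(B)\le g\le2$, then $s_i=O(\Lambda/g^2)$.*

*Proof.* Part (a) follows by considering the last selection of each child and applying Cauchy–Schwarz.

By (T2), at counts $s\le B$ the index of child $i$ lies between $p_i+\frac34\beta(s)$ and $p_i+2\kappa\beta(s)$. This gives (d). It also gives (c): at least $xB/3$ children have $r_i\le x$, and all of them must pass count $B$ before an index below $p-x$ is selected.

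For (b), let $\lambda=\lambda(n)$ be attained at time $t_0$. A child whose count at that time is $s\le B$ has $p_i+\frac34\beta(s)\le\lambda$. Its average is therefore at most $\lambda$ at all counts from $s$ to $B$. It remains to treat the set $U$ of children whose count at time $n$ exceeds $B$.

Let $t_1$ be the last time in $[t_0,n)$ at which a child is selected at count $B$, or $t_0$ if there is none. At time $t_1$ all indices are at most $\lambda+\kappa\beta(B)$, and all counts in $U$ are at least $B$. A visit alters the statistics only of a child with the largest index, so it cannot raise the second largest index in $U$. The growth of $\ln t$ raises that index by at most $\kappa\beta(B)$ in total. ∎

Parts (a) and (c) show that for $n\le n_0$,

$$\text{the mover's average is at least }\ p-\eta\Lambda-O\big(\sqrt{\Lambda B/n}\big).\tag{2}$$

The next result limits how bad a won position can look. Put $\rho(v)=1$ if MAX wins $v$, and $\rho(v)=\min\{1,\max\{y(v),\eta\}\}$ if MIN does.

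**Lemma 2** *At an internal node $v$, the winner's average after $n$ visits plus $\beta(n)$ is $\gtrsim\rho(v)$, for all $n$. If $h\ge2$ and the winner moves at $v$, the level is always $\gtrsim\rho(v)$.*

*Proof.* We use induction on $h$. If MAX wins a node of height 1, he wins all its leaves. If MIN wins it, each leaf lost by MIN is visited $O(\Lambda)$ times, so the average is at least $1/2$ after $O(B\Lambda)$ visits. Before then $\beta(n)=\Omega(\eta)$, and $\bar X_v(n)+\beta(n)\gtrsim G_1(y)$ by (T2).

Let $h\ge2$. The winner's flat value is at least $\epsilon$. So the claim holds for $n\le B$, and afterwards he has $\Omega(B)$ wins.

Suppose that the loser moves. By induction, the winner's average at child $v_i$ is $\gtrsim\rho(v_i)\ge\rho(v)$ once its count exceeds some $\tilde O(\rho(v_i)^{-2})$. By (1), these thresholds sum to $n_*\lesssim B/\rho(v)$. This proves the claim for $n\ge2n_*$. The first $\Omega(B)$ wins prove it for $B\le n\le2n_*$.

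Suppose that the winner moves. He has a winning move with $\rho(v_i)\ge\rho(v)/2$, so the level is $\gtrsim\rho(v)\ge\eta$. Lemma 1(a) proves the claim beyond some time $n_*\lesssim B^2$. By Lemma 1(a) and (c), his average is $\Omega(1)$ from time $O(B\Lambda)$ to time $\epsilon B^2/6$. Since the number of wins never decreases, the average is $\gtrsim1$ throughout $[B,n_*]$. ∎

The following lemma shows that driving MIN's average close to zero takes a long time.

**Lemma 3** *Fix $a\in(0,1)$. If $h\ge2$, $y(v)\ge-1/h$ and $\bar X_v(n)+\beta(n)\le B^{-a}$, then $W_v(n)=\Omega(B^{\lceil h/2\rceil})$.*

*Proof.* By (T2), $n>B$ and $W_v(n)=\Omega(B)$. This settles $h=2$ and gives $n=\Omega(B^{1+a})$.

If $h\ge4$ is even, the count-weighted mean of $\bar X+\beta$ over the children is at most $B^{-a}+\sqrt{\Lambda B/n}\le B^{-a/3}$. Induction applies to at least one child.

If $h$ is odd, Lemma 1(a) gives $\lambda(n)\le B^{-a/3}$. At the time this level is attained, induction applies to all the $\Omega(B)$ children with lead at least $-1/(h-1)$. ∎

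### 3.2 The first peak

The *opening* of a regular node consists of the visits made before an index at most $p-\gamma$ is first selected. By (T2), (T3) and Lemma 1(b):

- During the opening all counts are at most $B^+$, so it lasts at most $2B^2$ visits.
- At its end, the $\Omega(B)$ children with $r_i\le\gamma$ have counts above $B$.
- After it, all children but at most one have $Y_i\le p-\gamma/2$.

In this subsection $u$ is a MIN node of height at least 3 with $|y(u)|\le1/2$. It is regular, and $p-p_i=\Theta(r_i)$. Let $\pi^\pm(u)$ be the supremum of $Z^\pm_u$ over the opening.

**Lemma 4** *(a) For $n\le n_0$ we have $W_u(n)\ge(p-\eta\Lambda)n-O(B\Lambda^2)$. In particular, $Z_u^-(n_0)\ge p-O(\eta\Lambda)$.*

*(b) During the opening $Z_u^+(n)\le p$. If also $n\ge n_0$, then $\bar X_u(n)\le p-\Omega(n/B^2)$.*

*(c) If $\pi^+(u)$ is attained at time $n$, then $n=\Theta(n_0)$ and $p-\lambda(n)=\Theta(\eta\Lambda)$.*

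*Proof.* Let $n$ be in the opening, with $\lambda(n)\ge p-x$ and $x\ge\beta(B)$. Lemma 1(d) gives $s_i=O(\Lambda/r_i^2)$, except for $O(xB)$ children whose counts are at most $2B$. By (1),

$$n=O(xB^2),\qquad \sum_i\sqrt{\Lambda s_i}=O\big(x\sqrt\Lambda\,B^{3/2}+B\Lambda^2\big).\tag{3}$$

Taking $x=\eta\Lambda$ and using Lemma 1(a) and (c) proves (a).

If $n=\Omega(n_0)$, then (3) gives $\lambda(n)\le p-\Omega(n/B^2)$. Lemma 1(b) gives $\bar X_u(n)\le\lambda(n)+O(\beta(B))+2B/n$, and the second half of (b) follows. The first half follows from (T4), which yields

$$Z_u^+(n)\le p-\frac1n\sum_i(p-p_i)s_i.\tag{4}$$

For (c), part (a) gives $Z_u^+(n)\ge p-O(\eta\Lambda)$. This excludes $n\le B$, where $Z^+_u(n)\le G_h(y)=p-\Omega(1)$. It also excludes $B\le n\le B^{4/3}$, because the sum in (4) is then $\Omega(B)$.

For $n\ge B^{4/3}$, Lemma 1(d) and (1) force $\lambda(n)<p+B^{-1/4}$. By (T2), $s_i=\Omega(\Lambda/r_i^2)$ whenever $r_i\ge B^{-1/4}$. The sum in (4) is then $\Omega(B\Lambda^2)$, so $n=\Omega(n_0)$. Part (b) gives $n=O(n_0)$. The estimate of the level follows from (3) and Lemma 1(c). ∎

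We next show that the counts respond smoothly to the level and to $\ln t$. Write $W_i$ for the win count of the $i$-th child of $u$, and define

$$H_i(\lambda,L)=\min\{s\ge1:\ Y_i(s)+c\sqrt{L/s}\le\lambda\},\qquad S(\lambda,L)=\sum_iH_i(\lambda,L).$$

If an index at most $\lambda$ is first selected at time $t$, the counts at that time are exactly $H_i(\lambda,\ln t)$. Indeed, all current indices are at most $\lambda$, while all previously selected ones exceeded $\lambda$ with a smaller logarithm.

**Lemma 5** *Let $p-O(\eta\Lambda)\le\lambda_2\le\lambda_1\le p$ with $\lambda_1-\lambda_2=O(\eta)$, and let $\ln B\le L_1\le L_2\le2\ln B$. Simultaneously for all such values,*

$$S(\lambda_2,L_2)-S(\lambda_1,L_1)\le O(B^2)(\lambda_1-\lambda_2)+\tfrac12B^{3/2}(L_2-L_1)+\tilde O(B^{5/4}).$$

*Proof.* By monotonicity it suffices to treat a grid of mesh $1/B$, so fix the parameters and the shortfalls at $u$. Put $a_i=H_i(\lambda_1,L_1)$, $b_i=H_i(\lambda_2,L_2)$ and $f_i(s)=W_i(s)-\lambda_1s+c\sqrt{L_1s}$. The definitions give

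$$f_i(a_i)-f_i(b_i)\le1+(\lambda_1-\lambda_2)b_i+c\big(\sqrt{L_2}-\sqrt{L_1}\big)\sqrt{b_i}.\tag{5}$$

If $\lambda_1-p_i\ge\beta(B)/2$, put $g_i=\lambda_1-p_i$. Then $b_i=O(\Lambda/g_i^2)$, by (T2) and $b_i\le B^+$. For the other $O(\Lambda\sqrt B)$ children put $g_i=1$. These satisfy $B<a_i\le b_i\le B^+$.

Between $a_i$ and $b_i$, each increment of $f_i$ has conditional mean at most $-\Omega(g_i)$. In the second pass this holds because the mean result is $p_i-\Omega(1)$. In the first pass, (T2) gives $g_i\ge\frac34c\sqrt{L_1/a_i}$, so the mean increment is at most $-g_i+\frac12c\sqrt{L_1/a_i}\le-g_i/3$.

Divide (5) by $g_i$ and sum over $i$. By (1),

$$\sum\frac1{g_i}\lesssim B,\qquad\sum\frac{b_i}{g_i}=O(B^2),\qquad\sum\frac{\sqrt{b_i}}{g_i}=O(B^{3/2}),\qquad\sum\frac{b_i}{g_i^2}\lesssim B^{5/2}.$$

Reveal the ideal sequences one after another, stopping each at the deterministic bound on $b_i$ given above. Since $a_i$ and $b_i$ are stopping times, Azuma's inequality and the last estimate bound the martingale part of the sum by $\tilde O(B^{5/4})$. Finally, $\sqrt{L_2}-\sqrt{L_1}\le(L_2-L_1)/\sqrt{\ln B}$. ∎

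We can now show that a larger lead produces a higher first peak, even when the difference is far smaller than $\eta$.

**Theorem 6** *There is $d_0=B^{-3/4}\Lambda^{O(1)}$ with the following property. Let $u$ and $u'$ be MIN nodes of the same height $h\ge3$, with leads $y,y'\in[-1/2,1/2]$ and $y'\ge y+d_0$. Their subtrees can be coupled so that typically $\pi^-(u')>\pi^+(u)$.*

*Proof.* Since $\pi^-\le\pi^+$, we may proceed in steps and assume that $d=y'-y\le\eta$. Give the moves of $u'$ the shortfalls $r_i+d \bmod 1$, and keep all deeper shortfalls. The children with $r_i\le1-d$ are then *common* to both nodes. The other $\nu=\Theta(dB)$ children of $u$ are *old*. In $u'$ they are replaced by *new* children of flat value at least $p=p(u)$.

Let $\pi^+(u)$ be attained at time $n$, and let $\lambda=\lambda(n)$ be first selected at time $t$. Then $t=S(\lambda,\ln t)$ and $n\le S(\lambda-1/B,\ln n)$. Lemmas 4(c) and 1(c) give $t\ge B^{3/2}$, so $B^{3/2}\ln(n/t)\le n-t$. Lemma 5 now yields $n-t\lesssim B^{5/4}$, and in particular $t=\Theta(n_0)$. Since $\bar X_u(n)\ge p-O(\eta\Lambda)$, (T4) gives

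$$\bar X_u(t)\ge\bar X_u(n)-\tilde O(B^{-3/4}).\tag{6}$$

Put $\lambda'=\lambda+\theta d$ for a small constant $\theta>0$. We claim that the level of $u'$ at time $t$ exceeds $\lambda'$. Otherwise $u'$ first selects an index at most $\lambda'$ at a time $t'$ with $B^{3/2}\le t'<t$. New children then have counts above $B$, whereas old ones have $H_i=O(\Lambda)$. Thus $t'\ge S(\lambda',\ln t')+\nu B/2$. Lemma 5 gives

$$t-t'+\nu B/2\le O(\theta dB^2)+\tfrac12(t-t')+\tilde O(B^{5/4}).$$

This is false if $\theta$ is small and the power of $\Lambda$ in $d_0$ is large.

Now compare the two nodes at time $t$. Put $L=\ln t$ and $\Phi_i(s)=W_i(s)-\lambda s$. In $u$, child $i$ has count $s_i=H_i(\lambda,L)$, so $\Phi_i(s_i)\le-c\sqrt{Ls_i}$. In $u'$, a common child has count $s_i'\le s_i$. If $s_i'<s_i$, then $\Phi_i(s_i')>-c\sqrt{Ls_i'}$, so in every case $\Phi_i(s_i')\ge\Phi_i(s_i)$. Its last selection in $u'$ also gives $\Phi_i(s_i')\ge\theta ds_i'-c\sqrt{Ls_i'}-1$. Hence

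$$\Phi_i(s_i')-\Phi_i(s_i)\ge\max\{0,\ \theta ds_i'-1\}.$$

By Lemma 1(d) and (1), the common children with $s_i'<B^{0.9}$ account for $o(t)$ visits. So do the new children. The common children therefore gain $\Omega(dt)=\Omega(d\Lambda B^{3/2})$ in total.

Old children have $\Phi_i\le0$, so removing them loses nothing. By Lemma 1(a), the new children contribute at least $-O(\nu\sqrt{\Lambda B})=-O(d\sqrt\Lambda\,B^{3/2})$. Thus $\bar X_{u'}(t)\ge\bar X_u(t)+\Omega(d)$. The time $t$ lies in the opening of $u'$, and $\kappa\beta(t)\lesssim B^{-3/4}$. Together with (6), this proves the theorem. ∎

### 3.3 Counting the wrong results

Define the *excess* of a node by

$$e(v)=\sup_{n\ge0}\big[(\text{wins of the loser of }v\text{ in its first }n\text{ visits})-n/B\big].$$

Put $A_h=B^{\lfloor h/2\rfloor+2}$, so that $A_h=BA_{h-2}$. Put $\mu(v)=\rho(v)$ if MIN wins $v$, and $\mu(v)=\min\{1,\max\{|y(v)|,1/B\}\}$ if MAX does. By (1), the children of any node satisfy

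$$\sum_i1/\mu(v_i)\lesssim B.\tag{7}$$

**Theorem 7** *Let $v$ have height $h\ge1$. If its loser moves, then $e(v)\lesssim A_h$. If its winner moves, then $e(v)\lesssim A_{h-1}/\mu(v)$.*

The proof needs to know that the first peak is not followed by a higher one. For odd $h\ge3$ put

$$\zeta_h=\eta\Lambda^{D+2-h},\qquad N_h=\lceil\Lambda\zeta_hB^2\rceil .$$

Call a node of this height *critical* if $|y|\le2\zeta_h$.

**Theorem 8** *For $h=2k+1\ge3$ there are $x_h$ and $m_h$, with $\eta\le x_h\lesssim\eta$ and $B\omega<m_h\lesssim1$, such that every critical node $u$ of height $h$ has the following properties.*

*(a) The first time $\tau_u$ at which $u$ selects an index at most $x_h$ is finite, and $\tau_u\gtrsim B^{k+3/2}$. For $N_h\le n\le\tau_u$,*

$$\bar X_u(n)\le\tfrac12-4\zeta_h.\tag{8}$$

*(b) If $y(u)\le-m_h/B$, then (8) holds for all $n\ge N_h$.*

We call the nodes in (b) *safe*. Lemma 4 shows that a critical node has $Z_u^-(n_0)\ge\frac12-3\zeta_h$. Hence a safe node satisfies

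$$\sup_nZ_u^+(n)=\pi^+(u)\le G_{h-1}(y(u))\le\tfrac12.\tag{9}$$

We prove the two theorems together, by induction on the height. Each uses the other only at smaller heights. The following consequence of Theorem 8 is needed both in the induction and at the root.

**Lemma 9** *Assume Theorem 8 at height $h$, and let $w$ have height $h+1$ and $|y(w)|\le\zeta_h$. Call a child near if its shortfall is at most $\zeta_h$. There is a first time $\sigma$ at which some near child $u$ has count $\tau_u$. Up to time $\sigma$, the level of $w$ is at least $\frac12-2\zeta_h$, no child other than $u$ reaches count $N_h$, and the other children have $\tilde O(B^2)$ visits in total.*

*Proof.* Near children are critical. Until time $\sigma$, the child with the least shortfall has $Z^+\le z:=G_{h-1}(y(w)+3\Lambda/B)$, by Lemma 4(b) and (8). This bounds the level.

A child with shortfall $r\in(\zeta_h,1/4]$ has $Z^->z$ at some count $O(B\Lambda^2/r)\le n_0$, by Lemma 4(a). A child with $r>1/4$ has $Z^->z$ at some count $O(B\Lambda)$, by (2). These children are blocked, and by (1) their counts total $\tilde O(B^2)$.

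Once a near child has passed count $n_0$, the level is at most $\frac12+3\zeta_h$. A near child with count at least $N_h$ gives MAX an average of at least $\frac12+4\zeta_h$. By Lemma 1(b) there is at most one such child. The other $\tilde O(\sqrt B)$ near children have $\tilde O(B^{3/2})$ visits each. It also follows that $\sigma$ is finite. ∎

*Proof of Theorem 8 at height $h$.* We claim that, for a suitable $x_h$, every child $w$ of $u$ has a count $\sigma_w$ such that

$$\bar X_w(\sigma_w)+\kappa\beta(\sigma_w)\le x_h,\qquad W_w(s)\le(\tfrac12-4\zeta_h)s+\tilde O(B^{3/2})\quad\text{for }s\le\sigma_w.\tag{10}$$

Note that $-1-2\zeta_h\le y(w)\le2\zeta_h$. There are three cases.

*Case $h=3$.* Take $\sigma_w=n_0$. By Lemma 1(c), the level of $w$ at that time is at least $1-3\zeta_3$. Its children with lead $y_i\le0$ give MIN no wins. Those with $y_i\ge6\zeta_3$ have $s_i\lesssim y_i^{-2}$, by Lemma 1(d). The remaining $\tilde O(\sqrt B)$ children have $\sum\sqrt{s_i}\lesssim B$, by Cauchy–Schwarz. Lemma 1(a) and (1) give $W_w(n_0)\lesssim B$, which proves (10).

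*Case $h\ge5$ and $y(w)\le-\zeta_{h-2}$.* Here $w$ has a safe child with lead in $[-\zeta_{h-2},-\zeta_{h-2}/2]$. By (9) and Lemma 1(a),

$$W_w(s)\le\big(\tfrac12-\Omega(\zeta_{h-2})\big)s+O\big(\sqrt{\Lambda Bs}\big).$$

This gives the second part of (10) for all $s$. The first part holds at a large enough count, since MAX wins $w$ and $e(w)$ is finite.

*Case $h\ge5$ and $y(w)>-\zeta_{h-2}$.* Take for $\sigma_w$ the time $\sigma$ of Lemma 9. A child with count at least $N_{h-2}$ has $\bar X\le\frac12-4\zeta_{h-2}$. The others have $\tilde O(B^2)$ visits in total, at a level of at least $\frac12-2\zeta_{h-2}$. Lemma 1(a) therefore gives the second part of (10). At time $\sigma_w$ one child has $\gtrsim B^{5/2}$ visits and $\bar X\le x_{h-2}$. Thus $\bar X_w+\kappa\beta\lesssim\eta$, which gives the first part.

By (10), $\tau_u$ is finite, and until then no child exceeds count $\sigma_w$. At time $\tau_u$ all indices are at most $x_h$. Lemma 3 then shows that

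$$\Omega(B)\text{ children have count }\Omega(B^k/x_h)\text{ each at time }\tau_u.\tag{11}$$

This gives the lower bound on $\tau_u$.

During the opening, (8) follows from Lemma 4(b). After the opening, all children but one have $\bar X\le\frac12-\gamma/3$, and these have $\Omega(B^2)$ visits in total. Up to time $\tau_u$, this outweighs the term $\tilde O(B^{3/2})$ that (10) allows the remaining child. Part (a) follows.

For (b), let $n>\tau_u$. By Lemma 1(b) and (11), all children but one have $\bar X=o(1)$, and these have $\gtrsim B^{k+3/2}$ visits in total. Let $w$ be the remaining child. It is won by MAX, and Theorem 7 gives $e(w)\lesssim B^{k+2}/m_h$.

If $h=3$, then $w$ has a perfect move. If $h\ge5$ and $m_h\ge m_{h-2}+3\Lambda$, it has a safe child. In both cases its level is at least $1/2$, so

$$W_w(s)\le\min\big\{s/2+O(\sqrt{\Lambda Bs}),\ s/B+e(w)\big\}.$$

Hence $W_w(s)-(\frac12-4\zeta_h)s$ is nonpositive for $s\ge3e(w)$. For smaller $s$ it is at most

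$$O\big(\zeta_he(w)+\sqrt{\Lambda Be(w)}\big)\lesssim B^{k+3/2}/m_h+B^{k+1}.$$

The hidden factors do not depend on $m_h$. Taking for $m_h$ a large enough power of $\Lambda$ proves (8). ∎

*Proof of Theorem 7 at height $h$.* At height 1 the excess is zero if MAX wins and $O(B\Lambda)$ if MIN wins. If $h\ge2$ and the loser moves, then $e(v)\le\sum_ie(v_i)\lesssim BA_{h-2}=A_h$ by (7). From now on the winner moves.

If $h=2$, he has a perfect move, so the level exceeds 1. A child won by MIN is selected at count $s$ only if $\bar X\le\kappa\beta(s)$. By Lemma 2 its count is $\lesssim\rho(v_i)^{-2}$. Lemma 1(a) and (7) give $e(v)\lesssim B$.

For $h\ge3$ we bound the contributions of winning and losing moves separately.

*Winning moves.* A winning child $u$ contributes at most $e(u)$, and also at most its count. Moreover, $e(u)\le B\max_we(w)$, where $w$ ranges over the children of $u$. If $h\le4$, then $e(w)\lesssim B$, and the total is $\lesssim B^3=A_{h-1}$.

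Let $h\ge5$. If $p(u)<\epsilon$, every $w$ has a perfect move, and Lemma 1(a) gives $e(w)\lesssim B^2$. Such children contribute $\lesssim B^4\le A_{h-1}$ together.

Every other winning child $u$ is regular. By (2), the opponent's average at $u$ is at least $p(u)-o(1)$ at count $n_0$. After the opening of $u$, his average at count $s$ is at most $p(u)-\gamma/2+1/B+\max_we(w)/s$. This is below $p(u)-\gamma/4$ once $s$ exceeds

$$T_u=2B^2+8\max_we(w)/\gamma.$$

So a child with count above $T_u$ gives the mover an average that exceeds the level of $v$ by $\Omega(1)$. By Lemma 1(b), there is at most one such child. Since $\mu(w)\gtrsim\mu(u)$, the total contribution is at most

$$\max_ue(u)+\sum_uT_u\lesssim A_{h-1}+B^3+\sum_u\frac{A_{h-3}}{\mu(u)}\lesssim A_{h-1}.$$

*Losing moves.* We bound their total count. At count $s$, a losing child $u$ has index at most $1/B+e(u)/s+\kappa\beta(s)$. By Lemma 2 and induction, its count is

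$$\lesssim\frac{A_{h-2}}{\mu(u)\rho(v)}+\frac1{\rho(v)^2}.\tag{12}$$

By (7), these counts sum to $\tilde O(BA_{h-2}/\rho(v))$. If MIN moves, this is the required bound, because $BA_{h-2}=A_{h-1}$.

Let MAX move, so that $A_{h-1}=A_{h-2}$. Write $y=y(v)$ and $\zeta=\zeta_{h-1}$. If $y\ge-2m_{h-1}/B$, then $\mu(v)\lesssim1/B$ and the same sum suffices.

If $y<-\zeta$ and a losing move exists, then $v$ has a safe child with lead at most $-\zeta/2$. Every losing child has $Z^-(n_0)\ge\frac12-O(\eta\Lambda)$, by Lemma 4(a) or (2). By (9) all of them are blocked at count $n_0$, which is enough.

It remains to treat $-\zeta\le y<-2m_{h-1}/B$. The $m=\Theta(|y|B)$ children with lead at most $y/2$ are safe, and $m\ge2\Lambda$. They block every child with lead above $2\zeta$ at count $n_0$. Losing children with lead below $y/2+d_0$ can exist only if $|y|\le4d_0$. In that case their number is $\lesssim B^{1/4}\lesssim\sqrt B/m$.

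Let $U$ be the set of the $\tilde O(\sqrt B)$ children with lead in $[y/2+d_0,2\zeta]$. Condition on the leads of all children, so that their subtrees are independent, and put

$$x^*=\min\Big\{x:\ \max_{u'\in U}\mathbb P\big(\pi^-(u')\le x\big)\ge\Lambda/m\Big\}.$$

By Theorem 6, each of the $m$ safe children has $\pi^+<x^*$ with probability at least $\Lambda/(2m)$. Typically one of them does. By (9), it blocks every $u'\in U$ with $\pi^-(u')\ge x^*$ within the opening of $u'$. Each $u'\in U$ has $\pi^-(u')<x^*$ with probability at most $\Lambda/m$. By Chernoff's bound, typically only $\tilde O(\sqrt B/m)$ of them do.

Thus all but $\tilde O(\sqrt B/m)$ losing children have count at most $2B^2$. By (12), each exception has count $\lesssim A_{h-1}\sqrt B$. The total is $\lesssim B^3+A_{h-1}B/m\lesssim A_{h-1}/\mu(v)$. ∎

### 3.4 The convergence rate

We are ready to state the main theorem.

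**Theorem 10** *There is an absolute constant $C_0$ with the following property. Fix an even $D\ge6$, an exploration constant $c\ge C_0\sqrt D$ and $K\ge D$. Run the UCT of Section 2.2 on the P-game of Section 2.1. For some constant $C$, with probability tending to one as $B\to\infty$:*

*(i) For all $n$ with $B^{D/2+2}(\ln B)^C\le n\le B^K$, the move recommended after $n$ episodes is winning if a winning move exists.*

*(ii) For all $n$ with $B^2(\ln B)^C\le n\le B^{(D+1)/2}(\ln B)^{-C}$, the recommended move is losing.*

*Moreover, the probability that a winning move exists is bounded away from zero as $B\to\infty$.*

*Proof.* (i) Suppose that MAX wins the root. By Theorem 7, the root and its children have excess $\lesssim B^{D/2+2}$. So for $n$ in the stated range, MIN has at most $\epsilon n/4$ wins.

The root is regular and its opening is over. Hence all children but one give MAX an average of at most $1-\epsilon$. The remaining child therefore has at least $3n/4$ visits and an average of at least $1-\epsilon/3$, so it is recommended. If MIN won it, its excess would be at least $n/2$, which is too large.

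(ii) Apply Lemma 9 to the root, with $h=D-1$. Call the first child to reach count $N_h$ the *leader*. By Theorem 8, $\sigma\gtrsim B^{(D+1)/2}$. Throughout the stated range, the leader has a majority of the visits and gives MAX an average of at least $\frac12+4\zeta_h$. The level is at most $\frac12+3\zeta_h$, so by Lemma 1(b) the leader also has the best average. It is losing if its shortfall exceeds $\omega$. We show that this has probability $1-o(1)$.

Let $J$ be the set of root moves with shortfall at most $B^{-7/8}$. Typically $|J|=O(B^{1/8})$. The leader is determined by the first $N_h$ results of each child. Up to a negligible event, we may generate these from the ideal sequences of the grandchildren.

For a child in $J$, the success probabilities of these sequences are Lipschitz functions of its lead. They are bounded away from 0 and 1, because $D-2\ge4$. Replace the leads of all children in $J$ by zero when generating the results. By the chain rule, the relative entropy between the two laws is

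$$O\big(|J|\,N_hB^{-7/4}\big)=\tilde O(B^{-1/8}).$$

After the replacement, given $J$, the leader is independent of the shortfalls in $J$, which are uniform on $[0,B^{-7/8}]$. Its shortfall is then at most $\omega$ with probability at most $\omega B^{7/8}=o(1)$. Pinsker's inequality completes the proof of (ii).

For the last claim, let $V_h$ be $B$ times the minimax value of the final lead, starting from height $h$ and lead zero. Then $V_0=0$, and

$$V_h=\max_i\big(V_{h-1}^{(i)}-Br_i\big)\ \text{ for odd }h,\qquad V_h=\min_i\big(V_{h-1}^{(i)}+Br_i\big)\ \text{ for even }h,$$

with independent copies $V^{(i)}_{h-1}$. Bound the exponential of the maximum by a sum, and the minimum by the term with the least shortfall. This gives $\mathbb Ee^{V_h/2}\le2^h$. Consequently

$$\mathbb P(V_{D-1}<-1)\ge\Big(1-\frac{\mathbb E\max\{V_{D-2}+1,0\}}{B}\Big)^B=\Omega(1).$$

The least shortfall at the root is at most $1/B$ with probability at least $1/2$, independently of the subtree below that move. So $\mathbb P(V_D<0)=\Omega(1)$. ∎

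### 3.5 Related research

Trees with additive move values were studied by Nau [9] and by Smith and Nau [13]. Their minimax values are analysed by Devroye and Kamoun [5] and by Angel, Ray and Spinka [1]. Delattre and Fournier [4] raise the question of how Monte-Carlo tree search performs on random games. They work with models that have independent subtrees, and they note that hidden additive values lie outside their scope. Ramanujan, Sabharwal and Selman [11] discuss how averaging delays the correction of early mistakes, an effect that appears here as the factor $1/\rho(v)$ in (12).

Finite-time guarantees are known for other selection rules, for example a polynomial bias [12] and best-arm identification on a given tree [6]. Shah, Xie and Xu [12] also point out that the concentration argument of [8] is incomplete. Our proof does not use the theorems of [8]. It applies concentration only to the shortfalls and to the first two passes through a node, and across sibling subtrees, where independence is available.

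## 4 Conclusions

On P-games of fixed even depth $D\ge6$ and growing width, UCT with a sufficiently large exploration constant settles on an optimal move after between $B^{(D+1)/2-o(1)}$ and $B^{D/2+2+o(1)}$ episodes. It keeps an optimal move up to any fixed power of $B$. Averaging and optimism alone thus come within a factor $B^{2+o(1)}$ of perfectly ordered alpha-beta, as the experiments of [8] suggested.

The logarithmic factors in our bounds grow with $D$, so the result says nothing about fixed $B$ and growing $D$. It also does not cover small exploration constants, integer move values, or the depth-dependent bias exponent used in the experiments of [8]. These cases remain open, as does the exact additive constant in the exponent.
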